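# The exact Hausdorff error of the restricted Delaunay polyhedron: strong law and Gumbel limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $n$ points in $\mathbb R^d$, $d\ge2$, from a density that behaves like a power $\alpha\ge0$ of the distance to the boundary of its compact support $S$. Let $D_r$ be the union of the Delaunay simplices of circumradius at most $r$, where $r$ is fixed and smaller than the reach of $S$. Aaron bounded the Hausdorff errors of $D_r$ and of its boundary by a multiple of $(\ln n/n)^{2/(d+1+2\alpha)}$. When $\partial S$ is $\mathcal C^2$ and the density has a continuous positive boundary profile, we prove that both errors, divided by this rate, converge almost surely to the same explicit constant. When $\partial S$ is $\mathcal C^3$ and the density satisfies Hölder conditions at the boundary, we obtain their asymptotic distribution function and a Gumbel limit. The support need not be convex, and its curvatures may vanish or coincide.

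*Keywords:* support estimation, Delaunay complex, alpha-shape, Hausdorff distance, extreme values.

## 1. Introduction

Let $\mathcal X_n$ consist of the first $n$ terms of an i.i.d. sequence in $\mathbb R^d$, with density $f$ and support $S$. If $S$ is smooth and convex and the sample is uniform, the convex hull estimates $S$ in Hausdorff distance at the rate $(\ln n/n)^{2/(d+1)}$ [10]. For non-convex supports, Aaron [1] studied the following estimator, which is the full-dimensional part of the alpha-shape [12].

**Definition 1.** The *$r$-Delaunay polyhedron* $D_r$ is the union of the $d$-simplices of the Delaunay triangulation of $\mathcal X_n$ whose circumradius is at most $r$.

Suppose that $\partial S$ is $\mathcal C^2$, that $f\ge f_0\operatorname{dist}(\cdot,\partial S)^\alpha$ on $S$, and that $r$ is fixed and small enough. The main theorem of [1] states that $d_H(D_r,S)$ and $d_H(\partial D_r,\partial S)$ are almost surely $O((\ln n/n)^{2/(d+1+2\alpha)})$.

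Comparable upper bounds are known for the $r$-convex hull [17] and the local convex hull [2]. For $\alpha=0$ they extend to submanifolds with boundary, with lower bounds that match up to logarithms [3]. The perimeter of the planar alpha-shape is studied in [4]. These works give orders of magnitude.

The exact results that we know concern convex hulls. Bräker, Hsing and Bingham [7] found the limit law of the Hausdorff error in the plane. Calka and Yukich [9] announced a Gumbel law for uniform samples in smooth convex bodies of any dimension. For points on the boundary of a convex body, see [14, 18].

This paper replaces the bound of [1] by exact asymptotics. Theorem 1 gives an upper constant under the lower bound on $f$ alone. It shows that this constant is an almost sure limit when $f$ has a continuous boundary profile. Theorem 2 gives the fluctuations, for a $\mathcal C^3$ boundary and a Hölder profile. To our knowledge, neither was known for $D_r$, even in the plane.

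Two features distinguish the problem from that of the convex hull. The polyhedron can leave $S$, and its facets do not lie on the empty spheres that define them. As a result, the largest error is produced either by a *vertex* deep inside $S$ or by an *edge* that crosses a concave part of $\partial S$. The two mechanisms have different constants and different logarithmic corrections.

We borrow several ideas. Parabolic rescaling is standard for random polytopes [8]. Counting holes through their vertices is close to Janson's treatment of random coverings [15]. The empty cone in Lemma 3 comes from Edelsbrunner's decomposition of a union of balls [11].

Section 2 fixes the notation and hypotheses, Section 3 states the results, and Section 4 proves them.

## 2. Notations, definitions and hypotheses

### 2.1. Notations and definitions

Put
$$m=d-1\ge1,\qquad \gamma=\frac{d+1+2\alpha}{2},\qquad L=\ln n,\qquad \ell=\frac m2\ln n .$$
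The volume of the unit ball of $\mathbb R^k$ is $\theta_k$, with $\theta_0=1$. We write $M[v]=\langle Mv,v\rangle$ and $f(B)=\int_Bf$. Positive constants $c,C$ may change from line to line.

Let $\delta$ be the signed distance to $\partial S$, positive in $S$. Near $\partial S$ it is as smooth as $\partial S$, and there $z^*$ denotes the nearest boundary point to $z$. For $x\in\partial S$, let $\nu_x$ be the outer unit normal, $T_x$ the tangent space and $P_x$ the orthogonal projection onto $T_x$. Let $K_x=d\nu_x$ be the shape operator, so that $K_x=I$ for the unit ball.

The *reach* of $S$ is the supremum of the $r'$ such that every point within distance $r'$ of $S$ has a unique nearest point in $S$. If $r'<\operatorname{reach}(S)$, the open ball $B(x+r'\nu_x,r')$ misses $S$ [13]. Hence, for $r<\operatorname{reach}(S)$, we can define
$$A_x=r^{-1}I+K_x>0,\qquad R_x=-K_xA_x^{-1}>-I .$$
Let $\rho(x)$ be the positive part of the largest eigenvalue of $R_x$. If $\kappa_1(x)$ is the smallest principal curvature, then $\rho=\bigl(-r\kappa_1/(1+r\kappa_1)\bigr)_+$.

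Given a positive continuous function $g$ on $\partial S$, set
$$\mu(x)=\frac{(2\pi)^{m/2}\,\Gamma(\alpha+1)}{\Gamma(\gamma+1)}\,\frac{g(x)}{\sqrt{\det A_x}},\qquad \mu_*=\min_{x\in\partial S}\frac{\mu(x)}{\max(1,\rho(x))^{\gamma}} .$$
Throughout, $\mathcal E_n$ denotes **either** $d_H(D_r,S)$ **or** $d_H(\partial D_r,\partial S)$.

### 2.2. Hypotheses

**(H0)** $S$ is a compact $d$-dimensional manifold with $\mathcal C^2$ boundary, $0<r<\operatorname{reach}(S)$, and $f\ge f_0\delta^\alpha$ on $S$ for some $f_0>0$ and $\alpha\ge0$.

**(H1)** $f(z)=(1+o(1))\,g(z^*)\,\delta(z)^\alpha$ uniformly as $\delta(z)\downarrow0$, with $g$ positive and continuous.

**(H2)** (H1) holds with a remainder $O(\delta^c)$ in place of $o(1)$, the function $g$ is Hölder, and $\partial S$ is $\mathcal C^3$.

Hypothesis (H0) is that of [1], with the reach in place of the minimal radius of curvature. The argument of [1] also needs exterior tangent balls that miss $S$, and a curvature bound alone does not provide them: consider two balls that nearly touch. On the other hand, (H0) allows every $r$ when $S$ is convex.

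## 3. Properties of the estimator

### 3.1. The almost sure limit

**Theorem 1.** *Assume (H0).*

*(i) With $\mu_*$ computed from $g\equiv f_0$, almost surely*
$$\limsup_{n\to\infty}\Bigl(\frac n{\ln n}\Bigr)^{1/\gamma}\mathcal E_n\le\Bigl(\frac{m}{2\gamma\mu_*}\Bigr)^{1/\gamma}.$$

*(ii) If (H1) also holds, then, with $\mu_*$ computed from $g$, almost surely*
$$\lim_{n\to\infty}\Bigl(\frac n{\ln n}\Bigr)^{1/\gamma}\mathcal E_n=\Bigl(\frac{m}{2\gamma\mu_*}\Bigr)^{1/\gamma}.$$

Taking $f=f_0\delta^\alpha$ shows that neither the constant nor the logarithm in (i) can be improved.

### 3.2. Fluctuations

Define
$$\zeta=\frac{\Gamma(\gamma)}{2\sqrt\pi\,\Gamma(\gamma+\frac12)},\qquad a_1=\frac{\theta_m\zeta^m\,\Gamma(\gamma)}{2^{m/2}\,\Gamma(\alpha+1)},\qquad a_2=\frac{2^{m/2+2\alpha}\,\theta_{m-1}\zeta^{m-1}\,\Gamma(\gamma)^2}{\pi^{(m+1)/2}} .$$
For $\epsilon>0$, let $\Lambda_n(\epsilon)=\Lambda_n^{\rm in}(\epsilon)+\Lambda_n^{\rm out}(\epsilon)$, where
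$$\Lambda^{\rm in}_n(\epsilon)=a_1\frac{\ell^{m/2}}{\epsilon^{m/2}}\int_{\partial S}\sqrt{\det A_x}\;e^{-n\mu(x)\epsilon^\gamma}\,dx,$$
$$\Lambda^{\rm out}_n(\epsilon)=a_2\frac{\ell^{(m-3)/2-2\alpha}}{\epsilon^{m/2}}\int_{\partial S}\sqrt{\det A_x}\int_{R_x[v]>0}\frac{R_x[v]^{m/2+2\alpha+2}}{(1+R_x[v])^{2\alpha+2}}\;e^{-n\mu(x)(\epsilon/R_x[v])^\gamma}\,dv\,dx .$$
Here $dv$ is surface measure on the unit sphere of $T_x$, or counting measure if $m=1$. The function $\Lambda_n$ decreases continuously from $\infty$ to $0$.

**Theorem 2.** *Assume (H0) and (H2). Then*
$$\sup_{\epsilon>0}\bigl|\mathbb P(\mathcal E_n\le\epsilon)-e^{-\Lambda_n(\epsilon)}\bigr|\longrightarrow0 .$$
*Moreover, if $\Lambda_n(\epsilon_n)=1$, then for every $a\in\mathbb R$,*
$$\mathbb P\Bigl(\frac{d-1}{2}\,\ln n\,\Bigl(\frac{\mathcal E_n}{\epsilon_n}-1\Bigr)\le a\Bigr)\longrightarrow\exp(-e^{-a}).$$

The relative scale of the fluctuations thus depends only on $d$. No assumption is made on the set where $\mu_*$ is attained.

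### 3.3. A remark about the choice of the radius

The quantity $1/\mu_*$ is the larger of $\max 1/\mu$ and $\max\rho^\gamma/\mu$. The first decreases with $r$. The second increases as soon as $\kappa_1<0$ somewhere, because at such a point $\rho^\gamma/\mu$ is proportional to
$$(r^{-1}+\kappa_1)^{-1-\alpha}\prod_j\Bigl(\frac{r^{-1}+\kappa_j}{r^{-1}+\kappa_1}\Bigr)^{1/2}.$$
If the two curves cross below the reach, the crossing point is the unique radius in $(0,\operatorname{reach}(S))$ that minimizes the limit in Theorem 1(ii). This makes precise a trade-off noticed in [1].

For example, take $S=\{1\le|z|\le2\}$ and $f$ proportional to $\delta^\alpha$. The best radius $r_c\in(\frac12,1)$ solves $(r^{-1}-1)^{1+\alpha}(r^{-1}+\frac12)^{m/2}=1$. By Theorem 2,
$$n\mu_*\mathcal E_n^\gamma-\frac m{2\gamma}\ln n-\Bigl(p-\frac m{2\gamma}\Bigr)\ln\ln n$$
converges in law to a translate of the standard Gumbel distribution. Here $p=m/2$ if $r\le r_c$, and $p=(m-3)/2-2\alpha$ if $r_c<r<1$.

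## 4. Proofs

Section 4.1 states four lemmas, whose proofs are postponed to Section 4.4. Sections 4.2 and 4.3 prove the theorems.

We assume (H0) throughout and take $n$ large. When only (H0) is assumed, $\mu$ is computed from $g\equiv f_0$. We also use the Poisson process $\mathcal P_n$ of intensity $nf$. Both samples are almost surely in general position: no $d+1$ points lie on a hyperplane or on a sphere of radius $r$, and no $d+2$ points lie on a sphere. A set is *empty* if it contains no sample point.

### 4.1. Caps and facets

For $x\in\partial S$ and small $h>0$, let $B_{x,h}$ be the open ball of radius $r$ and centre $\omega_{x,h}=x+(r-h)\nu_x$. We call $S\cap B_{x,h}$ a *cap*. The *coordinates at $(x,h)$* are
$$y(z)=(2h)^{-1/2}A_x^{1/2}P_x(z-x),\qquad t(z)=\delta(z)/h .$$
Let $\beta$ be the probability measure with density $Z^{-1}(1-|y|^2)^\alpha$ on the unit ball of $T_x\simeq\mathbb R^m$. The normalizing constant is $Z=\pi^{m/2}\Gamma(\alpha+1)/\Gamma(\gamma)$.

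For $\mathbf y=(y_0,\dots,y_m)$ and barycentric weights $\lambda$, put $\bar y=\sum\lambda_iy_i$ and
$$\phi=\phi_x(\mathbf y,\lambda)=\sum_i\lambda_i(1-|y_i|^2)-\sum_i\lambda_iR_x[y_i-\bar y].$$
With $\rho=\rho(x)$ and $Q_x=\rho I-R_x\ge0$, expanding the squares gives
$$1-\phi=|\bar y|^2+\sum_i\lambda_i(I+R_x)[y_i-\bar y],\tag{1}$$
$$\rho+\phi=(1+\rho)\sum_i\lambda_i(1-|y_i|^2)+\rho|\bar y|^2+\sum_i\lambda_iQ_x[y_i-\bar y].\tag{2}$$
Thus $-\rho\le\phi\le1$ when all $|y_i|\le1$. The value $1$ is attained by a vertex at the origin. If $\rho>0$, the value $-\rho$ is attained at the midpoint of a diameter along a top eigenvector of $R_x$.

**Lemma 1.** *The following hold uniformly in $x$ as $h\to0$. Under (H2), every $o(1)$ is $O(h^c)$.*

*(a) Caps increase with $h$. Moreover $S\cap\overline B_{x,h}\subset B(x,C\sqrt h)$, and $\delta\le h$ on $\overline B_{x,h}$.*

*(b) If $|z-x|$ and $|x'-x|$ are $O(\sqrt h)$, and $\delta(z)$ and $h'$ are $O(h)$, then*
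$$\frac{r^2-|z-\omega_{x',h'}|^2}{2rh}=\frac{h'}h-|y(z)-y(x')|^2-t(z)+o(1).\tag{3}$$

*(c) Under (H1), for such $z$ with $t>0$, we have $f(z)\,dz=(1+o(1))\,\gamma\mu(x)h^\gamma Z^{-1}t^\alpha\,dy\,dt$. Also $f(B_{x,h})=(1+o(1))\mu(x)h^\gamma$. Under (H0) alone these hold as lower bounds.*

*(d) If $X_0,\dots,X_m\in S\cap\partial B_{x,h}$ and $y_i=y(X_i)$, then $\delta(\sum\lambda_iX_i)=h\,(\phi_x(\mathbf y,\lambda)+o(1))$.*

**Lemma 2.** *Let $h_n=C_0(L/n)^{1/\gamma}$ with $C_0$ large enough. Let $\Omega_n$ be the event that every empty open ball of radius $r$ has its centre at distance at least $r-h_n$ from $S$. Then $\mathbb P(\Omega_n^c)=O(n^{-4d})$, for $\mathcal X_n$ and for $\mathcal P_n$. For $\mathcal X_n$, almost surely,*
$$\limsup_{n\to\infty}\ \sup\{n\mu(x)h^\gamma/L:\ 0<h\le h_n,\ B_{x,h}\text{ empty}\}\le\frac m{2\gamma}.$$

A *facet* is an empty ball $B_{x,h}$, with $0<h\le h_n$, together with $d$ sample points $X_0,\dots,X_m$ on its boundary. We write $F$ both for the facet and for the simplex spanned by these points. Its parameters are $x$, $h$, $s=n\mu(x)h^\gamma$ and $\mathbf y=(y(X_i))_i$.

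Let $\Delta(\mathbf y)$ be $m!$ times the volume of $\operatorname{conv}(\mathbf y)$. A facet is *regular* if $\Delta(\mathbf y)\ge h^{1/8}$. Finally, let $W_n$ be the maximum of $|\delta|$ over the union of all facets.

**Lemma 3.** *On $\Omega_n$, the set $\partial D_r$ is a union of facets and $\mathcal E_n\le W_n$. Moreover, every regular facet $F$ satisfies the following.*

*(a) It has a unit normal $\nu_x+O(h^{3/8})$. It lies in $\partial D_r$, with $D_r$ on its inner side and the complement of $D_r$ on its outer side.*

*(b) $\mathcal E_n\ge\max_F|\delta|-Ch^{5/4}$.*

**Lemma 4.** *For $\mathcal P_n$, the mean measure of facets with ordered vertices and centre $\omega$ is*
$$n^de^{-nf(B(\omega,r))}\Bigl|\det\Bigl(\frac{X_i-\omega}r\Bigr)_{0\le i\le m}\Bigr|\prod_i f(X_i)\,dX_i\;d\omega,\tag{4}$$
*where $dX_i$ is surface measure on $\partial B(\omega,r)$. Under the corresponding Palm measure, the other points form a Poisson process of intensity $nf$ outside the ball. Under (H2), the measure (4) equals*
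$$\sqrt{\det A_x}\,(2/h)^{m/2}(\gamma s)^me^{-s}\,\bigl[\Delta(\mathbf y)\beta^{\otimes d}(d\mathbf y)+\mathrm{err}_{x,s}(d\mathbf y)\bigr]\,ds\,dx,\tag{5}$$
*where $\mathrm{err}_{x,s}$ has total variation $O(n^{-c})$, uniformly in $x$ and $s$.*

### 4.2. Proof of Theorem 1

#### 4.2.1. First part: the upper bound

By Lemma 2 and the Borel–Cantelli lemma, $\Omega_n$ holds eventually, almost surely. By Lemma 1(d), (1) and (2), every facet satisfies
$$\max_F|\delta|\le h\bigl(\max(1,\rho(x))+o(1)\bigr).\tag{6}$$
Hence $n\mu_*\max_F|\delta|^\gamma\le(1+o(1))s$. Lemmas 2 and 3 now give (i), and the upper bound in (ii).

#### 4.2.2. Second part: the lower bound

Assume (H1), and let $x_0$ attain $\mu_*$. Fix $0<b<m/(2\gamma)$ and a small $\varepsilon>0$ such that $b'=b(1+\varepsilon)^{\gamma+1}<m/(2\gamma)$. Put $h=(bL/(n\mu(x_0)))^{1/\gamma}$.

By the remark after (2), the open unit ball contains a nondegenerate simplex $\mathbf y^0$ with
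$$\max_\lambda|\phi_{x_0}(\mathbf y^0,\lambda)|>(1-\varepsilon)\max(1,\rho(x_0)).$$
Identify the tangent spaces near $x_0$ by a continuous orthonormal frame. In a small fixed neighbourhood of $x_0$, choose at least $ch^{-m/2}$ boundary points $x_j$ whose caps $\Gamma_j=S\cap B_{x_j,(1+\varepsilon)h}$ are disjoint.

Let $\mathcal A_j$ be the event that $\Gamma_j$ contains exactly $d$ points, and that they form a facet whose parameters $(x,h',\mathbf y)$ satisfy
$$|x-x_j|\le\varepsilon'\sqrt h,\qquad |h'/h-1|\le\varepsilon',\qquad|\mathbf y-\mathbf y^0|\le\varepsilon'.$$
For small $\varepsilon'$, (3) shows that the closed cap of such a facet lies in $\Gamma_j$. The events $\mathcal A_j$ are therefore independent for $\mathcal P_n$.

We estimate $\mathbb P(\mathcal A_j)$ by (4). The centre ranges over a volume of order $h^{m/2+1}$, and the determinant is of order $h^{m/2}$. Each vertex ranges over an $f$-weighted area of order $h^{\gamma-1}$. A given $d$-tuple lies on at most two spheres of radius $r$, so
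$$\mathbb P(\mathcal A_j)\ge c\,(nh^\gamma)^de^{-nf(\Gamma_j)}\ge n^{-b'} .$$
Thus the probability that no $\mathcal A_j$ occurs is at most $\exp(-n^c)$. Conditioning on $|\mathcal P_n|=n$ multiplies this bound by $O(\sqrt n)$. So, almost surely, some $\mathcal A_j$ occurs for $\mathcal X_n$ for all large $n$.

The corresponding facet is regular. If the neighbourhood and $\varepsilon'$ are small enough, Lemmas 1(d) and 3(b) give $\mathcal E_n\ge(1-3\varepsilon)h\max(1,\rho(x_0))$. Let $\varepsilon\to0$ and then $b\to m/(2\gamma)$. ∎

### 4.3. Proof of Theorem 2

#### 4.3.1. Reduction to vertices and edges

Fix $\tau>0$ and let $\epsilon=\epsilon(n)$ solve $\Lambda_n(\epsilon)=\tau$. Put
$$u(x)=n\mu(x)\epsilon^\gamma,\qquad u_*=n\mu_*\epsilon^\gamma,\qquad s_*=\ell/\gamma,\qquad\eta=\ln L/L .$$
The exponents in $\Lambda_n$ are $u(x)$ and $u(x)R_x[v]^{-\gamma}$, and their overall minimum is $u_*$. By Hölder continuity, one of them is at most $u_*+1$ on a set of measure at least $c(1+u_*)^{-C}$ on which the weights are bounded below. Therefore
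$$cL^{-C}(1+u_*)^{-C}\le\tau\,\epsilon^{m/2}e^{u_*}\le CL^C .$$
Since $\epsilon^\gamma=u_*/(n\mu_*)$, this gives $u_*=s_*+O(\ln L)$. In particular $\epsilon\asymp h_n$.

Set $s_-=u_*-1$ and $s_+=s_*+C_1\ln L$, with $C_1$ so large that
$$n^{m/(2\gamma)}L^me^{-s_+}\le1/L.\tag{7}$$
Exponents above $s_+$ then contribute $o(1)$ to $\Lambda_n$, while $\gamma s\sim\ell$ uniformly for $s\in[s_-,s_+]$. It follows that, uniformly for bounded $a$,
$$\Lambda_n\bigl(\epsilon(1+a/\ell)\bigr)=\tau e^{-a}+o(1).\tag{8}$$

Facets depend only on the points in the layer $\{0\le\delta\le h_n\}$, whose probability $p_n$ tends to $0$. The binomial$(n,p_n)$ and Poisson$(np_n)$ laws are within $p_n$ in total variation [6]. So we may study facets using $\mathcal P_n$.

Call a facet *large* if $s\ge s_-$. By (6), whose error term is now $O(n^{-c})$, every facet with $\max_F|\delta|>\epsilon$ is large. Formula (5) gives three bounds:

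- the mean number of large facets is $L^{O(1)}$;
- the mean number of facets with $s>s_+$ is $O(1/L)$;
- the mean number of large irregular facets is $O(n^{-c})$.

By the first bound, the term $\mathrm{err}$ in (5) contributes $o(1)$ to all the counts below, and we omit it.

A *witness* is a vertex of a facet at which $\delta>\epsilon$, or an edge of a facet on which $\min\delta<-\epsilon$. Let $N$ be the number of witnesses, each counted once.

**Lemma 5.** *For some $c>0$, $\mathbb P\bigl(N=0,\ W_n>\epsilon(1+n^{-c})\bigr)\to0$.*

**Lemma 6.** *$\mathbb EN\to\tau$.*

**Lemma 7.** *For each fixed $C_2$, the mean number of witnesses lying within $C_2\sqrt{h_n}$ of another witness tends to $0$.*

**Proof of Lemma 5.** Consider a facet with $s\le s_+$ and $\max_F|\delta|>\epsilon$. Let $\lambda$ maximize $|\phi|$, and put $J=\{i:\lambda_i>0\}$. By Lemma 1(d), $s|\phi|^\gamma\ge u(x)(1-O(n^{-c}))$. Since $u(x)\ge u_*\max(1,\rho)^\gamma$, one of two cases occurs:

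- (I) $\phi\ge1-C\eta$ and $s\ge u(x)-1$;
- (II) $\rho\ge\frac12$, $\phi\le-\rho+C\eta$ and $s\ge u(x)\rho^{-\gamma}-1$.

Suppose that $|J|=1$ in case (I), or $|J|\le2$ in case (II). If $\max_F|\delta|>\epsilon(1+n^{-c})$ with $c$ small, Lemma 1(d) then produces a witness. It remains to show that the mean number of the other facets tends to $0$.

In both cases, (1) and (2) give $|\bar y|\le C\sqrt\eta$. Stationarity in $\lambda$ says that $1-|y_i|^2-R_x[y_i-\bar y]$ is constant on $J$. Averaging with the weights $\lambda_i$ identifies the constant:
$$1-|y_i|^2-R_x[y_i-\bar y]=\phi\qquad(i\in J).\tag{9}$$

*Case (I) with $|J|\ge2$.* Since $I+R_x\ge cI$, (9) forces $|y_i|\le C\sqrt\eta$ for all $i\in J$. Such configurations have $\beta^{\otimes d}$-measure $O(\eta^m)$. By (5), their mean number is at most $CL^{m/2}\eta^m\Lambda_n^{\rm in}(\epsilon)$, which tends to $0$.

*Case (II) with $|J|\ge3$.* Equation (9) gives $(1+\rho)(1-|y_i|^2)+Q_x[y_i]=O(\sqrt\eta)$. Together with (2), this yields
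$$1-|y_i|^2\le\frac{C\eta}{\lambda_i+\sqrt\eta}\qquad(i\in J).\tag{10}$$
Relabel so that $\lambda_0\ge1/d$. Since $\langle\bar y,y_0\rangle=o(1)$ and $|y_0|=1-o(1)$, we may also assume $\lambda_1\langle y_1,y_0\rangle\le-d^{-2}$. In particular $\lambda_1\ge d^{-2}$.

Let $\psi_x(b)$ be the measure of $\{|v|=1:Q_x[v]\le b\}$. By (2) and (10), $y_0$ lies in a set of $\beta$-measure at most $C\eta^{1+\alpha}\psi_x(C\eta)$.

For $i\in J'=J\setminus\{0,1\}$, let $j_i=\lfloor\lambda_i/\sqrt\eta\rfloor$. By (10), $y_i$ lies in a set of measure at most $C\sqrt\eta/(j_i+1)$. The sum of these bounds over $j_i$ is at most $C\sqrt\eta\ln(1/\eta)$.

Now fix $y_0$ and $(y_i,j_i)_{i\in J'}$. We claim that the possible values of $y_1$ form a set of diameter $O(\sqrt\eta)$. Take two of them, $y_1$ and $y_1'$, with weights ordered so that $a=\lambda_1'-\lambda_1\ge0$. Subtracting the two barycentres gives
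$$\lambda_1'y_1'=\lambda_1y_1+ay_0+O(\sqrt\eta).$$
Take the scalar product with $y_1'$, and use $\langle y_0,y_1'\rangle\le0$ and $|y_1'|^2=1-O(\eta)$. This gives $a=O(\sqrt\eta)$, and the claim follows. By (10), $y_1$ therefore lies in a set of measure at most $C\eta^{1+\alpha+(m-1)/2}$.

As $J'\ne\emptyset$, the mean number of these facets is at most
$$C\sqrt\eta\,\ln(1/\eta)\;\epsilon^{-m/2}L^m\eta^{2+2\alpha+(m-1)/2}\int_{\rho\ge1/2}\psi_x(C\eta)\,e^{-u\rho^{-\gamma}}dx.\tag{11}$$
On the other hand, restricting $\Lambda_n^{\rm out}$ to $Q_x[v]\le1/L$ gives
$$\tau\ge c\,\epsilon^{-m/2}L^{m-2-2\alpha-(m-1)/2}\int_{\rho\ge1/2}\psi_x(1/L)\,e^{-u\rho^{-\gamma}}dx .$$
Let $0=q_1\le\dots\le q_m$ be the eigenvalues of $Q_x$. Then $\psi_x(b)\asymp\prod_{j\ge2}\min(1,\sqrt{b/q_j})$, with constants depending only on $m$. Hence $\psi_x(C\eta)\le C(\ln L)^{m/2}\psi_x(1/L)$, and (11) is $O(L^{-1/2}(\ln L)^C)$. ∎

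#### 4.3.2. The mean number of witnesses

**Proof of Lemma 6.** A witness may belong to several facets, so we weight the facets by angles. For a face $G$ of $F$, let $\angle(F,G)$ be the internal angle of $\operatorname{conv}(\mathbf y)$ at the corresponding face. Angles are normalized so that the whole space has angle $1$.

*Step 1: the angles sum to one.* Suppose that $\Omega_n$ holds and that all facets containing the witness $G$ are regular. Near a relative interior point of $G$, the set $D_r$ coincides with a polyhedral cone. By Lemma 3, the boundary of this cone is the union of the tangent cones of these facets.

Let $x$ be the base point of one of them. By Lemma 3(a), a generic line oriented by $\nu_x$ leaves the cone whenever it crosses the boundary. So it crosses at most once. The directions $\pm\nu_x$ are not in the boundary of the cone, so whether the two ends of the line lie in the cone does not depend on the line. Some generic line crosses once, and hence all do. The images of the tangent cones under $A_x^{1/2}P_x$ therefore tile $T_x$.

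For each of the other base points $x'$, we have $A_{x'}^{1/2}P_{x'}=A_x^{1/2}P_x+O(\sqrt{h_n})$. Consequently $\sum_{F\supset G}\angle(F,G)$ equals $1$, up to an error $O(\sqrt{h_n})$ per facet.

The layer has mean mass $O(L)$ in any ball of radius $C\sqrt{h_n}$. So, outside an event of probability $O(n^{-4d})$, $\Omega_n$ holds and no such ball contains more than $L^2$ points of the layer. Each irregular facet then shares a vertex with at most $CL^{2m}$ facets. On the exceptional event, all counts are at most $C|\mathcal P_n|^d$, and the Cauchy–Schwarz inequality applies. The three bounds of Section 4.3.1 now give
$$\mathbb EN=\mathbb E\sum_{F:\,s\le s_+}\ \sum_{G\subset F\text{ witness}}\angle(F,G)+o(1).$$

Let $b=1-|y_0|^2$ if $G$ is the vertex $X_0$. Let $b$ be the maximum of $-\phi$ on the edge if $G=[X_0,X_1]$. By Lemma 1(d), $G$ is a witness when $b>0$ and $s>u(x)b^{-\gamma}$, up to a shift $O(n^{-c})$ of this threshold. In the relevant range, $\gamma s\sim\ell$ and $h\sim\epsilon/b$. By (7), the upper limit $s_+$ can be dropped after these replacements, at a cost $o(1)$.

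*Step 2: a determinant.* Vitale's formula [19] states that i.i.d. integrable vectors in $\mathbb R^k$ satisfy $\mathbb E|\det(Y_1,\dots,Y_k)|=k!\operatorname{vol}(\mathcal Z)$. Here $\mathcal Z$ is the convex body with support function $v\mapsto\mathbb E\langle Y_1,v\rangle_+$.

A one-dimensional marginal of $\beta$ has density proportional to $(1-t^2)^{\gamma-3/2}$, and its positive part has mean $\zeta$. So for $k$-dimensional projections of $\beta$, the body $\mathcal Z$ is a ball of radius $\zeta$. The $2^k$ cones generated by $\pm Y_1,\dots,\pm Y_k$ tile the space. By symmetry,
$$\mathbb E\bigl[\,|\det(Y_1,\dots,Y_k)|\;\angle\operatorname{cone}(Y_1,\dots,Y_k)\bigr]=2^{-k}k!\,\theta_k\zeta^k.\tag{12}$$

*Step 3: vertices.* Each pair $(F,G)$ has $m!$ orderings with $G=X_0$. The constraint $s\le s_+$ forces $|y_0|^2\le C\eta$. By bounded convergence and (12), the integral of $\Delta\angle/m!$ over the other vertices tends to $2^{-m}\theta_m\zeta^m$. Laplace's method gives
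$$\int e^{-u(1-|y_0|^2)^{-\gamma}}\beta(dy_0)\sim Z^{-1}\Bigl(\frac\pi{\gamma u}\Bigr)^{m/2}e^{-u},$$
and $\gamma u\sim\ell$ wherever $u\le s_+$. Multiply by $\sqrt{\det A_x}\,(2/\epsilon)^{m/2}\ell^m$ and integrate in $x$. The result is $\Lambda_n^{\rm in}(\epsilon)+o(1)$.

*Step 4: edges.* Each pair $(F,G)$ has $2(m-1)!$ orderings with $G=[X_0,X_1]$. Write
$$y_0=w+\xi_0v,\qquad y_1=w-\xi_1v,\qquad v=\frac{y_0-y_1}{|y_0-y_1|},\qquad w\perp v,$$
and put $t_i=1-|y_i|^2$ and $R=R_x[v]$.

The constraint $s\le s_+$ gives $\rho\ge1-C\eta$ and $b\ge\rho-C\eta$. Apply (2) at the point of the edge where $b$ is attained. The heavier endpoint is near the unit sphere and $|\bar y|\le C\sqrt\eta$, so both weights are at least $1/3$. Hence
$$|w|^2,\ t_0,\ t_1\le C\eta,\qquad R\ge\rho-C\eta,\qquad \xi_i=(1-|w|^2-t_i)^{1/2}.\tag{13}$$

At $(y_0,y_1)=(v,-v)$, $\Delta$ is twice the absolute determinant of the projections of $y_2,\dots,y_m$ onto $v^\perp$. By (12), the integral of $\Delta\angle/(2(m-1)!)$ over these vertices tends to $2^{1-m}\theta_{m-1}\zeta^{m-1}$. Next, $dy_0\,dy_1=(\xi_0+\xi_1)^{m-1}d\xi_0\,d\xi_1\,dw\,dv$, so
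$$\beta(dy_0)\beta(dy_1)\sim2^{m-3}Z^{-2}t_0^\alpha t_1^\alpha\,dt_0\,dt_1\,dw\,dv .$$
At the point $w+\xi v$ of the edge, $-\phi=(1+R)(\xi_0-\xi)(\xi_1+\xi)-1+|w|^2+\xi^2$. Maximizing in $\xi$ gives
$$b=R-R|w|^2-\tfrac12(1+R)(t_0+t_1)+O(\eta^2).$$
With $U=u(x)R^{-\gamma}$, it follows that
$$u\,b^{-\gamma}=U+\gamma U\Bigl(|w|^2+\frac{1+R}{2R}(t_0+t_1)\Bigr)+o(1).$$
Values $U>s_+$ are negligible by (7), and otherwise $\gamma U\sim\ell$. Since $L\eta\to\infty$, integrating $e^{-ub^{-\gamma}}$ in $w,t_0,t_1$ gives asymptotically
$$2^{m-3}Z^{-2}\,\Gamma(\alpha+1)^2\Bigl(\frac\pi\ell\Bigr)^{(m-1)/2}\Bigl(\frac{2R}{(1+R)\ell}\Bigr)^{2\alpha+2}e^{-U}.$$
Multiply by $2^{1-m}\theta_{m-1}\zeta^{m-1}\sqrt{\det A_x}\,(2R/\epsilon)^{m/2}\ell^m$ and integrate in $v$ and $x$. The result is $\Lambda_n^{\rm out}(\epsilon)+o(1)$. ∎

#### 4.3.3. Witnesses are isolated

**Proof of Lemma 7.** Steps 3 and 4 above, with $\Delta\angle$ replaced by $1$, show that the pairs $(F,G)$ with $s\le s_+$ and $G$ a witness have total mass $O(1)$. For this dominating measure, the vertices of $F$ outside $G$ are independent with law $\beta$. It therefore suffices to show that another witness $G'$ lies nearby with conditional probability $o(1)$.

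Work in the coordinates at $(x,h)$, the parameters of $F$. The other points form a Poisson process outside the cap of $F$, with intensity of order $Lt^\alpha\,dy\,dt$. Let $F'$ be a facet containing $G'$, with parameters $(x',h')$. Put $k=h'/h$ and $y'=y(x')$.

Since $F'$ is large, $1-C\eta\le k\le C$, and also $|y'|\le C$. By (3), up to $O(n^{-c})$, the two caps lie under the graphs of $1-|y|^2$ and $k-|y-y'|^2$. Let $D=|k-1|+|y'|$ and let $C_3$ be a large constant.

*Suppose $D\ge C_3\eta$.* Consider the ball of radius $1/4$ centred at $y'+y'/(2|y'|)$, with any direction if $y'=0$. Over this ball the second graph has height at least $1/3$. It exceeds the first graph by
$$k-1-|y'|^2+2\langle y,y'\rangle\ge k-1+|y'|/2\ge D/4 .$$
So a slab of thickness $C_3\eta/4$ under the second graph is empty, and lies outside the cap of $F$.

Round $k$, $y'$ and the centre of the ball to a grid of mesh $\eta$, and shrink the slab slightly. Then one of $O(\eta^{-2d})$ deterministic regions is empty, each of mean mass at least $cC_3\ln L$. For large $C_3$, this has probability $O(1/L)$.

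*Suppose $D<C_3\eta$.* Then $F'$ has parameter $s'=s_*+O(\ln L)$. The localizations in Steps 3 and 4 apply to $G'$, with larger constants. Thus its vertices lie in
$$\bigl\{|t-1+|y|^2|\le C\eta\bigr\}\cap\bigl(\{|y|\le C\sqrt\eta\}\cup\{t\le C\eta\}\bigr).$$
A vertex witness has $t=1+o(1)$, whereas the endpoints of an edge witness have $t=o(1)$. Since $G'\neq G$, some vertex of $G'$ is therefore not in $G$.

A vertex of $F$ outside $G$ falls in the displayed region with probability $O(\sqrt\eta)$. The mean number of other sample points in the region is $O(L\eta^{3/2})$. Both quantities tend to $0$. ∎

#### 4.3.4. Conclusions

Partition $\mathbb R^d$ into cubes of side $\sqrt{h_n}$. Assign each witness to the cube containing its lexicographically first vertex. Let $I_j$ be the indicator that cube $j$ receives a witness.

By Lemma 1(a), $I_j$ depends only on the points within $C\sqrt{h_n}$ of the cube. So it is independent of the family of indicators outside a neighbourhood $V_j\ni j$ of bounded cardinality. The Chen–Stein bound [5, Theorem 1] gives
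$$\Bigl|\mathbb P(N=0)-e^{-\sum_j\mathbb EI_j}\Bigr|\le\sum_j\sum_{k\in V_j}\mathbb EI_j\,\mathbb EI_k+\sum_j\sum_{k\in V_j\setminus\{j\}}\mathbb E(I_jI_k).$$
By Lemmas 6 and 7, $\sum_j\mathbb EI_j\to\tau$ and the last sum tends to $0$. By (5), $\max_j\mathbb EI_j\le L^{O(1)}h_n^{m/2}\to0$, so the first sum also tends to $0$. Hence $\mathbb P(N=0)\to e^{-\tau}$.

Return to $\mathcal X_n$. With probability tending to $1$, $\Omega_n$ holds and every large facet is regular. By Lemmas 3 and 5, outside an event of vanishing probability,
$$N=0\ \Rightarrow\ \mathcal E_n\le\epsilon(1+n^{-c}),\qquad N\ge1\ \Rightarrow\ \mathcal E_n>\epsilon(1-n^{-c}).$$
Apply these implications with values slightly above and below $\tau$, and use (8). This gives $\mathbb P(\mathcal E_n\le\epsilon)\to e^{-\tau}$ for every $\tau>0$. Monotonicity in $\epsilon$ yields the uniform statement. The Gumbel limit follows from (8) with $\tau=1$. ∎

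### 4.4. Proofs of the auxiliary lemmas

#### 4.4.1. Geometric lemmas

**Proof of Lemma 1.** Fix $r<r'<\operatorname{reach}(S)$. Put $a=\langle z-x,\nu_x\rangle$ and $p=P_x(z-x)$. If $z\in S\cap\overline B_{x,h}$, then
$$2r'a\le|z-x|^2\le2(r-h)a+2rh .$$
Hence $|z-x|^2\le Ch$ and $a=O(h)$. For such $z$, the distance $|z-\omega_{x,h}|$ decreases with $h$. Also $\delta$ is $1$-Lipschitz and $\delta(\omega_{x,h})=h-r$. This proves (a).

In the range of (b), Taylor's formula gives
$$\delta(z)=-a-\tfrac12K_x[p]+o(h),\tag{14}$$
with remainder $O(h^{3/2})$ under (H2). Moreover $r^2-|z-\omega_{x,h'}|^2=2r(h'+a)-|p|^2+O(h^2)$. Therefore
$$\frac{r^2-|z-\omega_{x,h'}|^2}{2r}=h'-\delta(z)-\tfrac12A_x[p]+o(h).$$
Apply this at $x'$, and use the continuity of $A_x$ and $P_x$, which are Lipschitz under (H2). This gives (3).

The change of variables satisfies $dz=(1+O(\sqrt h))\,2^{m/2}h^{m/2+1}(\det A_x)^{-1/2}dy\,dt$, and $2^{m/2}g/\sqrt{\det A_x}=\gamma\mu/Z$. The integral of $t^\alpha$ over $\{0<t<1-|y|^2\}$ is $Z/\gamma$. This proves (c).

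Finally, (3) gives $t(X_i)=1-|y_i|^2+o(1)$. Since $a$ and $p$ are affine in $z$, (14) gives
$$\delta\Bigl(\sum\lambda_iX_i\Bigr)=\sum\lambda_i\delta(X_i)+\tfrac12\sum\lambda_iK_x[p_i-\bar p]+o(h),$$
where $\bar p=\sum\lambda_ip_i$. As $\frac12K_x[p]=-hR_x[y]$, this is (d). ∎

**Proof of Lemma 3.** The set $\partial D_r$ is the union of the Delaunay $m$-faces adjacent to exactly one retained simplex. Along the Voronoi edge dual to such a face, the radius of the empty sphere passes through $r$. So on $\Omega_n$ the face is a facet.

A point outside $D_r$ lies either in a Delaunay simplex of radius greater than $r$, or outside the convex hull of the sample. In both cases it lies in the closure of an empty ball of radius $r$. Hence $\{\delta>h_n\}\subset D_r$. Every point of $D_r$ is within $r$ of a vertex, so $D_r\subset\{\delta\ge-r\}$.

Fix a small $a_0>0$ and consider the segments $\{x+a\nu_x:-a_0\le a\le r'\}$, on which $\delta=-a$. Each starts in $D_r$ and ends outside it. Each meets $\partial D_r$ only where $|a|\le W_n$, and $W_n=O(h_n)$ by (6). These segments cover the symmetric difference of $S$ and $D_r$. Both Hausdorff distances are therefore at most $W_n$.

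(a) The altitudes of $P_xF$ are at least $c\sqrt h\,\Delta\ge ch^{5/8}$, and the vertices have heights $O(h)$ over $x+T_x$. So $F$ has slope $O(h^{3/8})$.

Let $\omega=\omega_{x,h}$, and let $\omega'=x-r\nu_x+o(1)$ be its reflection in the hyperplane of $F$. The ball $B(\omega',r)$ contains $x-a_0\nu_x$, so it is not empty on $\Omega_n$. The Voronoi edge dual to $F$ thus contains $\omega$ in its interior, and does not contain $\omega'$. Its inner endpoint lies strictly between these two points and has radius less than $r$. Its outer endpoint, if there is one, has radius greater than $r$. This proves (a).

(b) By (a), $d_H(\partial D_r,\partial S)\ge\max_F|\delta|$ and $d_H(D_r,S)\ge\max_F(-\delta)$. It remains to compare $d_H(D_r,S)$ with $\max_F\delta$.

Let $\Sigma=\operatorname{conv}(F\cup\{\omega\})$. For a retained simplex $\sigma$ with circumcentre $\omega_\sigma$ and circumradius $r_\sigma<r$, the function
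$$z\mapsto(|z-\omega|^2-r^2)-(|z-\omega_\sigma|^2-r_\sigma^2)$$
is affine. As both balls are empty, it is nonnegative on $\sigma$ and nonpositive on $F$. It is negative at $\omega$. Hence $\Sigma\setminus F$ misses $D_r$.

Let $z$ maximize $\delta$ on $F$. Move $z$ a fraction $h^{1/4}$ of the way to the barycentre of $F$, obtaining $z_1$. Then $\delta(z_1)=\delta(z)+O(h^{5/4})$ by the estimate $\nabla\delta=-\nu_x+O(\sqrt h)$ on $F$. We may assume $\delta(z_1)>0$.

The point $z_1$ is at distance at least $ch^{7/8}\gg h$ from the relative boundary of $F$. So every point within $2h$ of $z_1$ and strictly on the outer side of $F$ lies in $\Sigma\setminus F$. By (a), this includes the ball of centre $z_1^*\in S$ and radius $\delta(z_1)(1-Ch^{3/8})$. Thus $\operatorname{dist}(z_1^*,D_r)\ge\delta(z)-Ch^{5/4}$. ∎

#### 4.4.2. Probabilistic lemmas

**Proof of Lemma 2.** For $b>0$, put $h(x)=(bL/(n\mu(x)))^{1/\gamma}$. Fix $\varepsilon>0$ and take a $c_\varepsilon(L/n)^{1/(2\gamma)}$-net $(x_j)$ of $\partial S$, with $O(n^{m/(2\gamma)})$ points. By (3), each cap $S\cap B_{x,h(x)}$ contains one of the caps $S\cap B_{x_j,(1-\varepsilon)h(x_j)}$.

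Let $h_0>0$ be small and fixed. By Lemma 1(a) and (c), the probability that some $B_{x,h}$ with $h(x)\le h\le h_0$ is empty is
$$O\bigl(n^{m/(2\gamma)-(1-\varepsilon)^{\gamma+1}b}\bigr).\tag{15}$$
A ball of radius $r$ centred within $r-h_0$ of $S$ contains one of finitely many fixed balls of positive probability. The probability that such a ball is empty is therefore exponentially small. Taking $b$ large proves the first claim.

If $b>m/(2\gamma)$ and $\varepsilon$ is small, (15) is summable along $n_j=\lfloor(1+\varepsilon)^j\rfloor$. A ball that is empty at a time $n\in[n_j,n_{j+1}]$ is also empty at time $n_j$. The Borel–Cantelli lemma gives the second claim on letting $\varepsilon\to0$ and $b\downarrow m/(2\gamma)$. ∎

**Proof of Lemma 4.** Apply the multivariate Mecke formula [16], followed by the change of variables $X_i=\omega+rv_i$ with $|v_i|=1$. A displacement $d\omega$ moves $X_i$ normally to the sphere by $\langle d\omega,v_i\rangle$. So the Jacobian relative to $d\omega\prod dX_i$ is $|\det(v_i)|$. This gives (4) and the Palm description.

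Under (H2), Lemma 1 and $s=O(L)$ give the following, with relative errors $O(n^{-c})$ in the first two formulas:
$$d\omega\simeq r^m\det A_x\,dx\,dh,\qquad e^{-nf(B_{x,h})}\simeq e^{-s},$$
$$|\det(v_i)|=r^{-m}(2h)^{m/2}(\det A_x)^{-1/2}\bigl(\Delta(\mathbf y)+O(h)\bigr).$$
On the sphere, $t=1-|y|^2+O(h^c)$. Hence the measure $nf(X_i)\,dX_i$ equals $(\gamma s/h)\,\beta(dy_i)$, up to a relative error $O(n^{-c})$ in total variation. Multiplying these expressions and using $ds=(\gamma s/h)\,dh$ gives (5). ∎

## 5. Conclusion and perspective

For a fixed radius below the reach, the Hausdorff error of $D_r$ is now known to first order under (H0) and (H1), and in distribution under (H0) and (H2). The centring $\epsilon_n$ depends on the curvature and on $g$. Using Theorem 2 for confidence regions would require estimating it with relative error $o(1/\ln n)$, which we have not attempted. Our results also leave open the case of a radius that varies with $n$, and the corresponding limit laws for the Rips polyhedron and the union of convex hulls of [1].
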